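\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,url}
\usepackage[ruled,vlined]{algorithm2e}

\newcommand{\bolda}{{\boldsymbol{a}}}
\newcommand{\boldb}{{\boldsymbol{b}}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\GKR}{\mathrm{GKR}}
\newcommand{\OT}{\mathrm{OT}}
\newcommand{\proj}{\mathrm{proj}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}

\title{Greedy Unbalanced Optimal Transport on a Tree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper revisits the theorem of Sato, Yamada, and Kashima that the generalized Kantorovich Rubinstein distance on a tree with $n$ nodes can be computed exactly in $O(n \log^2 n)$ time. Their proof merges convex piecewise linear functions stored in self-balancing search trees. We give a short proof that needs neither the functions nor the search trees. A change of variables turns the problem into filling $2n$ bins, and one exchange argument shows that it is optimal to keep pouring into the cheapest bin. The resulting algorithm stops within $3n$ rounds and works on two arrays of fixed length. The proof is self-contained, and it does not need the Lipschitz condition that the original paper imposes on the creation and destruction costs.
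\end{abstract}

\section{Introduction}

Optimal transport (OT) compares two measures by the cost of moving one onto the other. This makes sense only when their total masses agree. The generalized Kantorovich Rubinstein (GKR) distance of Sato, Yamada, and Kashima \cite{sato} lifts the restriction: mass may also be destroyed or created, at a price that depends on the location. Their main theorem states that on a tree metric this distance can be computed exactly in $O(n \log^2 n)$ time.

Their proof is a dynamic program. For every subtree, it computes the optimal cost as a function of the mass that enters the subtree. One has to make the tree binary, derive the recurrences, show that the functions are convex with few linear pieces, and describe their min-sum convolution. One then has to store each function in a search tree that supports insertion by slope, cutting by position, and lazy changes of slope, and to bound the total cost of merging these trees.

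We avoid these functions altogether. A unit of source mass is either destroyed at some node or delivered to some node. We therefore give every node two \emph{bins}, one for each outcome, and ask how much mass goes into each bin. The cost is linear, except for a surcharge that starts when the bins of a subtree hold more mass than the subtree supplies. Such a problem can be solved like a fractional knapsack: pour into the cheapest bin until a bin or a subtree is full, adjust the prices, and repeat. Mass is never taken out of a bin, so each bin and each subtree fills up at most once.

The paper offers three things. \textbf{Reformulation:} We write the GKR distance on a tree as a bin filling problem. \textbf{Simple proof:} We obtain the $O(n \log^2 n)$ bound from a five-line loop whose correctness rests on a single exchange argument. \textbf{Generality:} The proof covers all trees and all nonnegative real masses, weights, and creation and destruction costs. Everything that it uses, including the data structure, is proved in Appendix \ref{sec:proofs}.

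\section{Related Work}

Sato et al.\ \cite{sato} note that a technique similar to their dynamic program is known in competitive programming \cite{icpc}. Closed formulas exist for neighboring problems. Heinemann et al.\ \cite{heinemann} give one for ultrametric trees with a constant penalty, and Le and Nguyen \cite{le} give one for a regularized variant of partial transport. Neither covers the GKR distance on a general tree.

The closest ideas come from network flows. Bein, Brucker, and Tamir \cite{bein} proved that greedy augmentation along cheapest paths solves the minimum cost flow problem on series-parallel networks; see also Hoffman \cite{hoffman}. Our bin filling problem can be drawn as such a network, by joining all bins to a common sink and replacing each tree edge with two parallel arcs. Our greedy rule is theirs on this network. On the same network, the algorithm of Booth and Tarjan \cite{booth}, which keeps sets of augmenting paths in balanced search trees, runs in $O(n \log n)$ time. Orlin and Vaidyanathan \cite{orlin} obtain that bound for a related convex cost flow problem on trees by means of dynamic trees. Our proof uses none of these results, and it involves no residual networks, flow optimality conditions, or dynamic trees.

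Our three auxiliary tools are standard. Lemma \ref{lem:ot} is the classical formula for OT on a tree \cite{evans}, Lemma \ref{lem:array} is a folklore form of the segment tree, and Lemma \ref{lem:order} is the heavy path idea of Sleator and Tarjan \cite{sleator}. Henzinger et al.\ \cite{henzinger} also use heavy paths to maintain nested capacities. What we contribute is the reformulation of the GKR distance and the short argument that it permits. Table \ref{tab:compare} sets this argument beside the original one.

\begin{table}[t]
\centering
\caption{Ingredients of the two proofs. Each also uses a halving argument: weighted union in \cite{sato}, and Lemma \ref{lem:order} here.}
\label{tab:compare}
\smallskip
\begin{tabular}{lp{2.5in}p{1.9in}}
\toprule
 & Sato et al.\ \cite{sato} & This paper \\
\midrule
State per node & two piecewise linear functions & at most two numbers and a flag \\
Correctness & recurrences, convexity, min-sum convolution theorem & one exchange argument \\
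Counting & segments per function, insertions over all merges & each round but the last closes a node \\
Data structure & augmented search trees with insertion, rebalancing, and lazy propagation & two fixed arrays, each with the recurrence (\ref{eq:block}) \\
\bottomrule
\end{tabular}
\end{table}

\textbf{Limitation of our result:} We simplify the proof and do not lower the time bound. The hardness and quadtree approximation theorems of \cite{sato} are independent of their algorithm, and we do not revisit them.

\section{Background}

\textbf{Notations.}
Let $\T = (\X, E, w)$ be a tree with $n$ nodes, nonnegative edge weights, and path distance $d_\T$. Fix any root $r$. Every node counts as its own ancestor and descendant, and $\X_v$ is the set of descendants of $v$. Let $w_v$ be the weight of the edge from $v$ to its parent, with $w_r = 0$. Let $h_v = d_\T(r, v)$, which is the sum of $w_u$ over the ancestors $u$ of $v$. A measure is a vector $\mu \in \mathbb{R}_{\ge 0}^{\X}$, and $\mu(S) = \sum_{v \in S} \mu_v$. For a matrix $\pi \in \mathbb{R}_{\ge 0}^{\X \times \X}$, the vectors of row sums and column sums are $\proj_1 \pi$ and $\proj_2 \pi$. We write $[x]_+ = \max(0, x)$. Arithmetic operations and comparisons take unit time.

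\textbf{Optimal Transport.}
A coupling of $\mu$ and $\nu$ is a matrix $\pi \ge 0$ with $\proj_1 \pi = \mu$ and $\proj_2 \pi = \nu$. Its cost is $\sum_{x, y} d_\T(x, y) \pi_{x, y}$, and $\OT(\mu, \nu)$ is the least cost of a coupling.

\begin{lemma}[OT on a tree \cite{evans}] \label{lem:ot}
If $\mu(\X) = \nu(\X)$, then $\OT(\mu, \nu) = \sum_{v \in \X} w_v \, |\nu(\X_v) - \mu(\X_v)|$.
\end{lemma}

\section{Generalized Kantorovich Rubinstein Distance}

A sub-coupling of measures $\bolda$ and $\boldb$ is a matrix $\pi \ge 0$ with $\proj_1 \pi \le \bolda$ and $\proj_2 \pi \le \boldb$. The problem posed in \cite{sato} is the following.

\begin{problem}[GKR distance on tree metrics] \label{prob:gkr}
\textbf{Input:} The tree $\T$, measures $\bolda$ and $\boldb$, and costs $\lambda_d, \lambda_c \colon \X \to \mathbb{R}_{\ge 0}$. \textbf{Output:} The minimum $\GKR(\bolda, \boldb)$, over all sub-couplings $\pi$ of $\bolda$ and $\boldb$, of
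\[
\sum_{x, y \in \X} d_\T(x, y) \pi_{x, y} + \sum_{v \in \X} \lambda_d(v) (\bolda - \proj_1 \pi)_v + \sum_{v \in \X} \lambda_c(v) (\boldb - \proj_2 \pi)_v .
\]
\end{problem}

Attach two new leaves $v^-$ and $v^+$, called \emph{bins}, to every $v \in \X$. The bin $v^-$ will hold the mass destroyed at $v$, and $v^+$ the mass delivered to $v$. The extended tree $\widehat{\T}$ has $3n$ nodes. A \emph{filling} $z$ assigns an amount $z_\ell$ to each bin $\ell$. The \emph{load} $Z_u$ of a node $u$ of $\widehat{\T}$ is the total amount in the bins that descend from $u$.

An \emph{instance} of bin filling consists of a constant $C$, a real \emph{price} $p_\ell$ for each bin, and a \emph{capacity} $t_u$ for each node of $\widehat{\T}$. In addition, each node is marked \emph{open} or \emph{closed}. We require that $r$ is open and that $t_u \ge 0$ for every open node $u$. The \emph{value} of the instance is the optimum of
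\begin{equation} \label{eq:fill}
\begin{aligned}
\text{minimize} \quad & C + \sum_{\text{bins } \ell} p_\ell z_\ell + \sum_{\text{open } v \in \X} 2 w_v [Z_v - t_v]_+ \\
\text{subject to} \quad & Z_r = t_r, \qquad 0 \le z_\ell \le t_\ell \ \text{ for open bins}, \qquad z_\ell = 0 \ \text{ for closed bins}.
\end{aligned}
\end{equation}
We call the terms of the last sum \emph{surcharges}. In the \emph{initial instance}, all nodes are open and, for $v \in \X$,
\begin{equation} \label{eq:init}
\begin{gathered}
t_v = \bolda(\X_v), \qquad t_{v^-} = \bolda_v, \qquad t_{v^+} = \boldb_v, \\
p_{v^-} = \lambda_d(v) - h_v, \qquad p_{v^+} = -\lambda_c(v) - h_v, \qquad C = \sum_{x \in \X} \bigl( h_x \bolda_x + \lambda_c(x) \boldb_x \bigr).
\end{gathered}
\end{equation}

\begin{lemma} \label{lem:reduce}
The initial instance is feasible, and its value is $\GKR(\bolda, \boldb)$.
\end{lemma}

This is Lemma \ref{lem:ot} combined with the identity $|x| = 2[x]_+ - x$.

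\section{Greedy Computation of GKR on Tree Metrics}

\textbf{Summary.} Each round pours as much as fits into the cheapest open bin, pays for it, and lowers the capacities accordingly. Some open node then has capacity zero. If it is the root, no mass remains. If it is a bin, that bin can take no more. Otherwise its surcharge has become linear and can be moved into the prices. In the last two cases we close the node and are left with a smaller instance of the same kind. Algorithm \ref{algo} is the whole procedure.

\begin{algorithm}[h]
\caption{$\textsc{GreedyGKR}(\T, \bolda, \boldb, \lambda_d, \lambda_c)$}
\label{algo}
\DontPrintSemicolon
Start from the initial instance (\ref{eq:init})\;
\While{\textup{true}}{
\nl $\ell \leftarrow$ an open bin of least price\;
\nl $u \leftarrow$ an open ancestor of $\ell$ (possibly $\ell$) of least capacity; \ $\delta \leftarrow t_u$\;
\nl Add $\delta p_\ell$ to $C$, and subtract $\delta$ from the capacity of every ancestor of $\ell$\;
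\nl If $t_r = 0$, \textbf{return} $C$\;
\nl Close $u$, and if $u \in \X$, add $2 w_u$ to the price of every bin below $u$\;
}
\end{algorithm}

\textbf{Greedy choice.} The only fact about optimal solutions that we need is the following.

\begin{lemma}[exchange] \label{lem:exchange}
In a feasible instance, let $\ell$ be an open bin of least price, and let $\delta$ be the least capacity of an open ancestor of $\ell$. Then some optimal filling has $z_\ell \ge \delta$.
\end{lemma}

The idea is that if $\ell$ holds less than $\delta$, we can move mass to it from the nearest nonempty bin. The loads that grow consist of the content of $\ell$ alone, so they incur no surcharge.

\textbf{Example.} Let $\T$ be a single edge $rv$ of weight $1$, with $\bolda_r = 2$, $\boldb_v = 1$, no other mass, and $\lambda_d = \lambda_c = 3$. Initially $C = 3$, and the prices of $v^+, r^+, v^-, r^-$ are $-4, -3, 2, 3$. The first round closes $v$, whose capacity is zero, and raises the prices of $v^+$ and $v^-$ to $-2$ and $4$. The second closes $r^+$. The third pours one unit into $v^+$, and the fourth pours one unit into $r^-$. The output is $3 - 2 + 3 = 4$, the cost of moving one unit and destroying the other.

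\textbf{Speeding up the rounds.} A round changes the capacities on one path from the root and the prices in one subtree. Both changes become interval updates once the nodes are numbered suitably.

\begin{lemma}[heavy paths \cite{sleator}] \label{lem:order}
The nodes of a rooted tree of size $N$ can be numbered in $O(N)$ time so that the descendants of any node form one interval, and its ancestors form at most $1 + \log_2 N$ disjoint intervals. Each of these intervals can be listed in constant time.
\end{lemma}

\begin{lemma}[folklore] \label{lem:array}
After $O(N)$ preprocessing time, an array of $N$ numbers supports each of the following in $O(\log N)$ time: adding a number to all entries of an interval, marking an entry as closed, and finding the value and position of a least open entry. The space used is $O(N)$.
\end{lemma}

There are at most $3n$ rounds, each made of $O(\log n)$ array operations. This gives the main theorem of \cite{sato}.

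\begin{theorem} \label{thm:main}
Algorithm \ref{algo} solves Problem \ref{prob:gkr} exactly in $O(n \log^2 n)$ time and $O(n)$ space.
\end{theorem}

The bound is deterministic and holds in the worst case. Sato et al.\ assume that $\lambda_d(x) \le d_\T(x, y) + \lambda_d(y)$ and $\lambda_c(y) \le \lambda_c(x) + d_\T(x, y)$ for all $x$ and $y$. Theorem \ref{thm:main} does not need this, because the bin capacities already prevent destroying more than $\bolda_v$ or creating more than $\boldb_v$ at $v$.

\textbf{Optimal Coupling.} The amounts poured into the bins form an optimal filling $z$ of the initial instance, as the proof of Theorem \ref{thm:main} shows. The pairing procedure in the proof of Lemma \ref{lem:ot}, applied to $\mu_v = \bolda_v - z_{v^-}$ and $\nu_v = z_{v^+}$, then yields an optimal sub-coupling. If the unpaired masses are kept in linked lists, this takes $O(n)$ further time, since each pairing step exhausts one of at most $2n$ point masses.

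\section{Conclusion}

Once the unknowns are taken to be the destroyed and the delivered mass, unbalanced OT on a tree becomes a bin filling problem that a greedy rule solves. One exchange argument and two arrays then give the $O(n \log^2 n)$ theorem of Sato, Yamada, and Kashima, for arbitrary nonnegative creation and destruction costs.

\appendix

\section{Proofs} \label{sec:proofs}

\begin{proof}[Proof of Lemma \ref{lem:ot}]
The cost of a coupling is $\sum_v w_v m_v$, where $m_v$ is the mass of the pairs with exactly one end in $\X_v$. Every coupling has $m_v \ge |\nu(\X_v) - \mu(\X_v)|$. To attain equality, visit the nodes with children before parents. At $v$, pair the unpaired $\mu$-mass in $\X_v$ with the unpaired $\nu$-mass in $\X_v$ until one of them runs out. So far no pair has exactly one end in $\X_v$, so the mass left unpaired in $\X_v$ is $|\nu(\X_v) - \mu(\X_v)|$, and only this mass can contribute to $m_v$. At the root, nothing is left unpaired.
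\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:reduce}]
For a filling $z$, put $\mu_v = \bolda_v - z_{v^-}$ and $\nu_v = z_{v^+}$, so that $Z_v - t_v = \nu(\X_v) - \mu(\X_v)$ for $v \in \X$. The constraints of (\ref{eq:fill}) say exactly that $0 \le \mu \le \bolda$, $0 \le \nu \le \boldb$, and $\mu(\X) = \nu(\X)$. They hold for $\mu = \nu = 0$. The sub-couplings of $\bolda$ and $\boldb$ are precisely the couplings of such pairs $(\mu, \nu)$. Hence, by Lemma \ref{lem:ot},
\[
\GKR(\bolda, \boldb) = \min_{z \text{ feasible}} \sum_{v \in \X} \Bigl( w_v |Z_v - t_v| + \lambda_d(v) z_{v^-} + \lambda_c(v) (\boldb_v - z_{v^+}) \Bigr).
\]
Substitute $|Z_v - t_v| = 2 [Z_v - t_v]_+ - (Z_v - t_v)$. Exchanging the order of summation gives
\[
\sum_{v \in \X} w_v (Z_v - t_v) = \sum_{v \in \X} h_v (z_{v^-} + z_{v^+} - \bolda_v),
\]
and the objective becomes that of (\ref{eq:fill}) with the data (\ref{eq:init}).
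\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:exchange}]
By compactness, we may choose an optimal filling $z$ with $z_\ell$ as large as possible. Suppose that $z_\ell < \delta$. Since $Z_r = t_r \ge \delta$, there is a lowest ancestor $q$ of $\ell$ with $Z_q > z_\ell$. Pick a bin $k \ne \ell$ below $q$ with $z_k > 0$, and move the amount $\min(z_k, \delta - z_\ell) > 0$ from $k$ to $\ell$.

The bin $k$ is open, so $p_k \ge p_\ell$ and the linear cost does not increase. The only loads that grow are those of the ancestors of $\ell$ strictly below $q$. By the choice of $q$, each of these loads was equal to $z_\ell$, so it is now at most $\delta$. Thus every open node whose load grows stays within its capacity. The new filling is therefore feasible, and no surcharge has increased. It is an optimal filling with more mass in $\ell$, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:order}]
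Number the nodes in depth-first preorder, always visiting first a child with the most descendants. The descendants of a node then form an interval. On a path down from the root, a step to a first child raises the number by one. Any other step at least halves the number of descendants, so there are at most $\log_2 N$ such steps, and they cut the path into intervals. To list the intervals, store for each node its number of descendants and the top of the chain of first children that contains it.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:array}]
Let the entries be $x_1, \dots, x_N$, put $x_0 = 0$, and store the differences $g_i = x_i - x_{i-1}$. Halve the index range recursively, once and for all, into $O(N)$ blocks on $O(\log N)$ levels. For each block $I = [i, j]$, store
\[
S(I) = g_i + \dots + g_j, \qquad M(I) = \min_{\text{open } k \in I} (g_i + \dots + g_k),
\]
together with an index attaining $M(I)$, where the minimum of the empty set is $\infty$. If $I$ has left half $I_1$ and right half $I_2$, then
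\begin{equation} \label{eq:block}
S(I) = S(I_1) + S(I_2), \qquad M(I) = \min \bigl( M(I_1), \, S(I_1) + M(I_2) \bigr),
\end{equation}
so all blocks can be computed in $O(N)$ time. The least open entry is $M([1, N])$. Adding to an interval changes at most two differences, and closing an entry changes one flag. In either case, we recompute from the bottom up the $O(\log N)$ blocks that contain a changed position.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\textbf{Correctness.} We show that the current instance is always feasible with value $\GKR(\bolda, \boldb)$. This holds at the start by Lemma \ref{lem:reduce}. Line 1 always finds a bin: in the first round all bins are open, and in later rounds the instance is feasible with $t_r > 0$.

Line 3 keeps the capacities of open nodes nonnegative, by the choice of $\delta$. Adding $\delta$ to the amount in $\ell$ maps the feasible fillings of the new instance bijectively onto the feasible fillings of the old instance with $z_\ell \ge \delta$. This map preserves every difference $Z_v - t_v$ and the quantity $C + \sum_k p_k z_k$, so it preserves the objective. By Lemma \ref{lem:exchange}, Line 3 preserves feasibility and the value.

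At Line 5 we have $t_u = 0 < t_r$, so $u \ne r$. If $u$ is a bin, the constraints already force $z_u = 0$. If $u \in \X$, its surcharge is $2 w_u [Z_u]_+ = 2 w_u Z_u$, which is exactly what the price increase adds to the linear cost. So Line 5 changes neither the feasible fillings nor their costs.

When Line 4 returns, $t_r = 0$ and the only feasible filling is zero. It incurs no surcharge, so $C = \GKR(\bolda, \boldb)$. Mapping this filling back through all the rounds shows that the poured amounts form an optimal filling of the initial instance.

\textbf{Running time.} The data (\ref{eq:init}) can be computed in $O(n)$ time. Each round but the last closes a node of $\widehat{\T}$ other than $r$, so there are at most $3n$ rounds.

Number $\widehat{\T}$ by Lemma \ref{lem:order}, and keep the prices and the capacities in two arrays as in Lemma \ref{lem:array}. Closed nodes are marked closed in both arrays. In the price array, the nodes that are not bins are marked closed from the outset. We also keep $C$ and $t_r$ as separate numbers.

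Lines 1 and 5 take $O(1)$ array operations, and Line 3 takes $O(\log n)$. For Line 2, subtract $K = t_r + 1$ from the capacities of all ancestors of $\ell$. The root now has capacity $-1$, while every open node off this path still has nonnegative capacity. Hence a least open entry of the whole array lies on the path. Its position is a valid choice of $u$, and its value is $\delta - K$. Then add $K$ back. This also takes $O(\log n)$ array operations.

A round therefore takes $O(\log^2 n)$ time, and the algorithm takes $O(n \log^2 n)$ time and $O(n)$ space.
\end{proof}

\end{document}
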